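\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

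\title{A difference of convex functions algorithm with filtered extrapolation that moves smooth Ginzburg--Landau interfaces in $O(\eps^{-1}\log\eps^{-1})$ iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many iterations a difference-of-convex (DC) algorithm needs to move an interface of width $\eps$ over a fixed distance. The model is the continuum Ginzburg--Landau segmentation energy on a torus, with the quartic potential and analytic data. We propose an algorithm whose iteration solves one linear equation with the operator $m-\eps^2\Delta$, where $m$ is a sufficiently large constant, and adds a fixed combination of the last $O(\log^2\eps^{-1})$ steps. For well-prepared initial data, and while the limiting flow is smooth, it follows forced mean curvature flow to any fixed accuracy in $O(\eps^{-1}\log\eps^{-1})$ iterations. For all initial data with values in $[-\frac32,\frac32]$ and bounded energy, the same order of iterations makes a time average of the first variation small. The first bound is optimal up to the logarithm among methods that stay in this range of values and combine iterates and DC steps affinely with bounded coefficients. By contrast, line search determined extrapolation with parameters independent of $\eps$ needs order $\eps^{-2}$ iterations. Every method whose energy decreases along each whole search segment needs at least order $\eps^{-4/3}$.
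\end{abstract}

\paragraph{MSC Codes.} 65K10, 90C26, 90C60, 65M12, 53E10.

\section{Introduction}\label{sec:intro}

We consider the non-convex problem
\begin{equation}\label{eq:E}
\min_u\ E(u):=\int_{\TT}\Big(\frac\eps2|\nabla u|^2+\frac1\eps W(u)+G(x,u)\Big)dx,
\end{equation}
where $W(s)=\frac14(1-s^2)^2$ and $G(x,s)=\frac12\gamma(x)(s-y(x))^2$. Here $\TT=\mathbb R^\nu/\mathbb Z^\nu$ with $\nu\ge2$, and the weight $\gamma\ge0$ and the prior $y$ are real analytic. This is the continuum form of the graph Ginzburg--Landau model for segmentation and classification \cite{BF,SST}. A state of bounded energy is close to $\pm1$ outside a set of measure $O(\eps)$, the diffuse interface. A minimization algorithm has to move this interface.

The DC algorithm (DCA) \cite{LP}, known in this setting as convex splitting \cite{Eyre}, is usually accelerated by extrapolation \cite{WCP} or by a line search \cite{AFV,FSS}. Zhang and Sun \cite{ZS} let a non-monotone line search determine the extrapolation parameter, a rule they call LSDE. They prove convergence through the Kurdyka--\L ojasiewicz property and report a clear gain on the graph Ginzburg--Landau model. Their rates are local, and they have the same form as those of DCA without acceleration. This leaves open how much acceleration can achieve on such a model while the interface is still far from its final position.

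Plain convex splitting is known to be slow; see \cite{XLWB} and the formal asymptotics in \cite{CLPW}. Dondl, Onwunta, Striet and Wojtowytsch \cite{DOSW} identify its effective time step as $\eps^2$, by analysis for particular potentials and numerically for the quartic one. Akande, Dondl, Gupta, Onwunta and Wojtowytsch \cite{ADGOW} add FISTA momentum, observe a speed-up in experiments, and formally derive the limit of the associated damped wave equation. Threshold dynamics \cite{MBO} allows long time steps, but it replaces \eqref{eq:E} by a different model. We know of no published proof that a DC algorithm for \eqref{eq:E} improves on the exponent $2$.

We determine the best exponent, which is $1$. The contributions are the following.

First, we introduce \emph{filtered extrapolation} (Algorithm~\ref{alg}). After each linear DC step we add $\beta$ times a weighted sum of past steps. The weights remove the friction of DCA on a whole band of low temporal frequencies as $\beta\to1$, and they keep it at high frequencies. Two parameters, the splitting constant $m$ and the filter width $\ell$, must be large, but they do not depend on $\eps$. For well-prepared data, Theorem~\ref{thm:flow} shows that the iterates converge to forced mean curvature flow, as long as that flow is smooth. The effective time step is $\tau=\eps^2/(1-\beta)$, and the condition on it is
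\[
\tau=o\big(\eps/\log\eps^{-1}\big).
\]
A fixed accuracy is reached with $O(\eps^{-1}\log\eps^{-1})$ linear solves.

Second, Theorem~\ref{thm:global} applies to every initial state of bounded energy with values in $[-\frac32,\frac32]$, and it allows topological changes. It shows that $O(\eps^{-1}\log\eps^{-1})$ iterations make a weighted time average of the first variation smaller than any fixed tolerance.

Third, we prove lower bounds for moving the interface. Already for $\gamma=0$, any method that stays in $[-\frac32,\frac32]$ and combines iterates and DC steps affinely with bounded coefficients needs order $\eps^{-1}$ steps (Theorem~\ref{thm:speed}). The LSDE iteration needs order $\eps^{-2}$ steps for every preconditioner, if its step bound, its tolerance and the strong convexity of the splitting are fixed. Any method whose energy decreases along each whole search segment needs order $\eps^{-4/3}$ steps, however its directions are chosen (Theorem~\ref{thm:ls}).

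Several ingredients come from earlier work. Momentum with one or more past steps goes back to Polyak \cite{Pol}; see \cite{LFP} for the non-convex case. Kolafa \cite{Kol} designed extrapolation weights with very small numerical dissipation for molecular dynamics. Non-causal multipliers in frequency space are a classical tool of stability theory \cite{ZF,LRP}. The absence of aliasing in products of band-limited functions underlies Orszag's rule \cite{Ors}. To pass to the geometric flow we use the relative entropy method of Fischer, Laux and Simon \cite{FLS}. The new steps are the choice of the filter and Lemmas~\ref{lem:energy} and~\ref{lem:noether}, which supply the two inputs of that method for time steps far above $\eps^2$.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:conv} contains the convergence analysis and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes.

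\section{Notation and preliminaries}\label{sec:prelim}

We use the scaled inner product $\ip uv=\eps^{-1}\int_\TT uv\,dx$ with norm $\|\cdot\|$, and we write $\nabla_\eps=\eps\nabla$. The norm $\|\cdot\|_{L^1}$ is not scaled. For $m\ge6$ set
\[
P=m-\eps^2\Delta,\qquad \ip uv_P=m\ip uv+\ip{\nabla_\eps u}{\nabla_\eps v},\qquad
\cU=\{u\in H^1(\TT):|u|\le\tfrac32\}.
\]
The gradient of $E$ for $\ip\cdot\cdot$ is $E'(u)=-\eps^2\Delta u+W'(u)+\eps G_s(\cdot,u)$. Let
\[
f(s)=\frac{1-s^2}{\sqrt2},\qquad \psi(s)=\int_0^sf,\qquad \sigma=\psi(1)-\psi(-1)=\frac{2\sqrt2}3,
\]
so that $W=f^2/2$. For $\chi=\pm1$ and real $s$,
\begin{equation}\label{eq:psi}
\chi\big(\psi(\chi)-\psi(s)\big)=\frac{(s-\chi)^2(2+\chi s)}{3\sqrt2},\qquad |s-\chi|\le(s-\chi)^2+|1-s^2|.
\end{equation}

To an extrapolation parameter $\beta$ we attach the quantities
\begin{equation}\label{eq:par}
\alpha=1-\beta,\qquad \delta=\frac\eps\alpha,\qquad \tau=\frac{\eps^2}\alpha,\qquad L=\log\frac1\eps,\qquad \eta=\delta L+\sqrt\delta .
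\end{equation}
We always assume $\eps L\le\alpha\le1$. Thus $\eps\le\delta\le1/L$ and $\tau=\eps\delta=\alpha\delta^2$.

Constants $C_\phi$ depend only on the cutoff $\phi$ of Section~\ref{sec:alg}. Positive constants $c,C$ may also depend on $\nu,\gamma,y,m,\ell$ and on a bound $E_*$ for the initial energy. They never depend on $\eps$ or $\beta$. We take $\eps$ sufficiently small in terms of the same quantities.

A \emph{filter} is a convolution $Kz^n=\sum_{k\in\mathbb Z}K_{n-k}z^k$ whose kernel is real and decays faster than every power. Its symbol $\hat K(\omega)=\sum_jK_je^{-ij\omega}$ is smooth and $2\pi$-periodic. We write $Dz^n=z^n-z^{n-1}$ and $D_cz^n=(z^{n+1}-z^{n-1})/2$. If $\hat K(0)=0$, then $K=K'D$ for a filter $K'$. When $Dz$ is square summable, we define $\hat z=\widehat{Dz}/(1-e^{-i\omega})$ for $\omega\ne0$. For sequences of functions we put $\tn z^2=\sum_{n\in\mathbb Z}\|z^n\|_P^2$.

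For a $C^1$ vector field $B$ let $\partial_B=\tau B\cdot\nabla=\delta B\cdot\nabla_\eps$. For $w,w'\in H^2$, the product rule and integration by parts give
\begin{align}
\|\partial_Bw\|_P&\le C\delta\|B\|_{C^1}\big(\|\nabla_\eps w\|+\|\nabla_\eps^2w\|\big),\label{eq:B1}\\
|\ip{\partial_Bw}{w'}+\ip w{\partial_Bw'}|&\le C\tau\|B\|_{C^1}\|w\|\,\|w'\|,\label{eq:B2}\\
|\ip{\nabla_\eps\partial_Bw}{\nabla_\eps w'}+\ip{\nabla_\eps w}{\nabla_\eps\partial_Bw'}|&\le C\tau\|B\|_{C^1}\|\nabla_\eps w\|\,\|\nabla_\eps w'\|.\label{eq:B3}
\end{align}

The first lemma converts a bound on the steps into a bound on the distance travelled. It is a discrete form of an argument of Bronsard and Kohn \cite{BK}.

\begin{lemma}\label{lem:travel}
Let $q\in\{2,4\}$. Suppose that $E(x^n)\le A$ for $0\le n\le N$ and that $\sum_{n<N}\eps^{-1}\int|x^{n+1}-x^n|^q\le A$. Then $\|x^N-x^0\|_{L^1}\le C_A(\eps N^{1-1/q}+\sqrt\eps)$.
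\end{lemma}

\begin{proof}
Let $\Psi(s)$ be the projection of $2s$ onto $[-1,1]$. Then
\[
|s-\Psi(s)|\le|1-s^2|,\qquad |\Psi(s+v)-\Psi(s)|\le2|v|\mathbf 1_{\{|s|\le3/4\}}+2(4|v|)^q .
\]
The first inequality gives $\|x^n-\Psi(x^n)\|_{L^1}\le C_A\sqrt\eps$. The set $\{|x^n|\le3/4\}$ has measure at most $C_A\eps$. With $a_n^q=\eps^{-1}\int|x^{n+1}-x^n|^q$, H\"older's inequality therefore gives
$\|\Psi(x^{n+1})-\Psi(x^n)\|_{L^1}\le C_A\eps(a_n+a_n^q)$. Sum over $n$ and use $\sum a_n\le A^{1/q}N^{1-1/q}$.
\end{proof}

\section{Preconditioned DCA with filtered extrapolation}\label{sec:alg}

Write $E=g_1-g_2$ with $g_1(u)=\frac12\|u\|_P^2$. Since $W''\le23/4$ on $[-\frac32,\frac32]$, the function $g_2$ is convex on $\cU$. The DC step is the preconditioned iteration
\begin{equation}\label{eq:T}
\cT(u)=P^{-1}\big(mu-W'(u)-\eps G_s(\cdot,u)\big)=u-P^{-1}E'(u).
\end{equation}
If $u$ and $\cT(u)$ lie in $\cU$, the convexity of $g_2$ gives
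\begin{equation}\label{eq:descent}
E(\cT(u))\le E(u)-\tfrac12\|\cT(u)-u\|_P^2 .
\end{equation}

Fix an even function $\zeta:\mathbb R\to[0,1]$ of Gevrey class $2$ that vanishes on $[-2,2]$ and equals $1$ outside $(-3,3)$. The usual construction from $e^{-1/t}$ gives one. Put $\phi=1-\zeta^2$. Its inverse Fourier transform $\check\phi$ is a Schwartz function with $|\check\phi(t)|\le Ce^{-c\sqrt{|t|}}$. For $\ell\ge1$ define
\begin{equation}\label{eq:w}
c_j=\frac1{2\pi}\int_{\mathbb R}\phi(\ell\omega)\cos(j\omega)\,d\omega=\frac1\ell\check\phi\Big(\frac j\ell\Big),\qquad w_j=c_j+c_{j+1}\quad(j\ge0).
\end{equation}
Let $J\ge0$ be the least integer with $\sum_{j>J}|w_j|\le\eps^3$. Then $J\le CL^2$. From now on
\begin{equation}\label{eq:ml}
m\ge m_0,\qquad \ell\ge m_0m,
\end{equation}
where $m_0\ge6$ is a sufficiently large number that depends only on $\phi$.

\begin{algorithm}[htbp]
\caption{Preconditioned DCA with filtered extrapolation}\label{alg}
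\begin{algorithmic}[1]
\State Choose $u^{\rm in}\in\cU$ with $E(u^{\rm in})\le E_*$, constants $m,\ell$ as in \eqref{eq:ml}, and $\beta\in[0,1-\eps L]$.
\State (Warm-up.) Starting from $u^{\rm in}$, apply $u\leftarrow\cT(u)$ exactly $\lceil10L\rceil$ times. Then continue until $\|\cT(u)-u\|_P^2\le\eps$. Set $u^n=u$ for all $n\le0$.
\State For $n=0,1,2,\dots$ solve the linear equation \eqref{eq:T} and set
\begin{equation}\label{eq:alg}
u^{n+1}=\cT(u^n)+\beta\sum_{j=0}^Jw_j\,(u^{n-j}-u^{n-j-1}).
\end{equation}
\end{algorithmic}
\end{algorithm}

Write $v^n=Du^n$, $\dot u^n=D_cu^n$ and $d^n=\cT(u^n)-u^n=-P^{-1}E'(u^n)$. For $n\ge0$, equation \eqref{eq:alg} becomes
\begin{equation}\label{eq:Z}
Zu^n=d^n+s^n,\qquad Zu^n:=v^{n+1}-\beta\sum_{j\ge0}w_jv^{n-j},\qquad s^n:=-\beta\sum_{j>J}w_jv^{n-j}.
\end{equation}
For $n<0$ we have $Zu^n=0$. The next proposition records what the weights are designed to do.

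\begin{proposition}\label{prop:filter}
\begin{itemize}
\item[\rm(i)] For every $J\le\infty$, the sum $\sum_{j=0}^Jw_jv^{n-j}$ is a linear combination of the $u^k$, $k\le n$, whose coefficients have absolute sum at most $C_\phi/\ell$. In particular $|\hat Z(\omega)-(e^{i\omega}-1)|\le C_\phi/\ell$.
\item[\rm(ii)] $\Im\hat Z(\omega)=\big(\alpha+\beta\zeta(\ell\omega)^2\big)\sin\omega$ for $|\omega|\le\pi$.
\end{itemize}
\end{proposition}

\begin{proof}
After summation by parts, the absolute sum in (i) is at most $2\sup_j|w_j|+\sum_{j\ge1}|w_j-w_{j-1}|$. By \eqref{eq:w} this is at most $\ell^{-1}(4\|\check\phi\|_\infty+2\|\check\phi'\|_{L^1(\mathbb R)})$.

For (ii), note that
\[
\hat Z(\omega)=2i\sin\frac\omega2\,\Big(e^{i\omega/2}-\beta\sum_{j\ge0}w_je^{-i(j+1/2)\omega}\Big).
\]
On $[-\pi,\pi]$ we have $\phi(\ell\omega)=c_0+2\sum_{j\ge1}c_j\cos j\omega$. Multiplying by $\cos\frac\omega2$ gives $\sum_{j\ge0}w_j\cos(j+\frac12)\omega=\phi(\ell\omega)\cos\frac\omega2$. Hence $\Im\hat Z=(1-\beta\phi(\ell\omega))\sin\omega$, which is the claim.
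\end{proof}

\begin{remark}
The following picture motivates the design and is not used in the proofs. The imaginary part of $\hat Z$ acts as friction. An interface that advances by $\delta$ widths per iteration has temporal frequencies of order $\delta$, with exponentially small tails. On the band $|\omega|\le2/\ell$ it feels only the friction $\alpha$. The strong friction outside this band controls the nonlinear error of the time discretization.
\end{remark}

Table~\ref{tab} compares the algorithm with the classes of methods treated in Section~\ref{sec:lower}.

\begin{table}[htbp]
\centering
\caption{Iterations needed to move an interface over a fixed distance, under the assumptions of the theorems cited.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
method & iterations & result\\ \hline
DCA, boosted DCA and LSDE, with fixed parameters & $\ge c\,\eps^{-2}$ & Theorem~\ref{thm:ls}(i)\\ \hline
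descent along each whole search segment & $\ge c\,\eps^{-4/3}$ & Theorem~\ref{thm:ls}(ii)\\ \hline
bounded affine combinations of DC steps & $\ge c\,\eps^{-1}$ & Theorem~\ref{thm:speed}\\ \hline
Algorithm~\ref{alg} & $\le C\eps^{-1}\log\eps^{-1}$ & Theorem~\ref{thm:flow}\\ \hline
\end{tabular}
\end{table}

\section{Convergence analysis}\label{sec:conv}

Throughout this section $\{u^n\}$ is generated by Algorithm~\ref{alg}.

\subsection{Boundedness and the energy inequality}

We begin with a maximum principle and a bound on spatial frequencies. The latter is the only source of the logarithm in the iteration count.

\begin{lemma}\label{lem:bounds}
All iterates lie in $\cU$. The warm-up takes at most $C/\eps$ steps, and
\begin{equation}\label{eq:warm}
E(u^0)\le E(u^{\rm in}),\qquad \|u^0-u^{\rm in}\|_{L^1}\le C\sqrt\eps,\qquad \|d^0\|_P^2\le\eps .
\end{equation}
For fixed $\eps$ the sequence $\{u^n\}$ is bounded in $C^4(\TT)$. Moreover, if $w=\sum_na_nu^n$ with $\sum_n|a_n|\le A$, then
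\begin{equation}\label{eq:bern}
\|\nabla_\eps^2w\|\le CL\|\nabla_\eps w\|+CA\eps^9 .
\end{equation}
\end{lemma}

\begin{proof}
The formula $P^{-1}=\int_0^\infty e^{-mt}e^{t\eps^2\Delta}dt$ shows that $P^{-1}$ has a positive kernel of mass $1/m$. It also shows that $\eps\partial_iP^{-1}$ has norm at most $\int_0^\infty e^{-mt}(\pi t)^{-1/2}dt\le1$ on $L^\infty$.

The odd function $ms-W'(s)$ increases on $[-\frac32,\frac32]$, and $W'(\frac32)=\frac{15}8$. Hence $|\cT(u)|\le\frac32-\frac1m$ for $u\in\cU$. If the previous iterates lie in $\cU$, then by Proposition~\ref{prop:filter}(i) and \eqref{eq:ml} the extrapolation term in \eqref{eq:alg} is bounded by $3C_\phi/(2\ell)\le1/m$. So all iterates lie in $\cU$. The bound on the length of the warm-up and \eqref{eq:warm} follow from \eqref{eq:descent} and Lemma~\ref{lem:travel} with $q=2$.

Fix a coordinate $i$. For $r\in(0,1]$ set
\[
[u]_k=\sum_{j=1}^k\frac{(r\eps)^j}{j!}\|\partial_i^ju\|_\infty,\qquad [u]_0=0 .
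\]
The norm $\|u\|_\infty+[u]_k$ is submultiplicative, and $[P^{-1}h]_{k+1}\le r(\|h\|_\infty+[h]_k)$. Since $\gamma$ and $y$ are analytic, their norms are bounded uniformly in $k$, $r$ and small $\eps$. Therefore $u\in\cU$ and $[u]_k\le1$ imply $[\cT(u)]_{k+1}\le Cr$. Fix $r$ with $Cr\le\frac12$, and let $k=\lceil10L\rceil$. Each warm-up step gains one order, so $[u^0]_k\le1$. By induction, $[u^{n+1}]_k\le\frac12+C_\phi/\ell\le1$ for all $n$. This holds for every $i$, so the iterates are bounded in $H^k$ and hence in $C^4$.

Let $K=ek/r$. Split $w=w_<+w_>$, where $w_<$ contains the Fourier modes $e^{i\kappa\cdot x}$ with $\eps|\kappa|_\infty\le K$. Then $\|\nabla_\eps^2w_<\|\le CL\|\nabla_\eps w\|$, and
\[
\|\nabla_\eps^2w_>\|\le\nu K^{2-k}\sum_i\|(\eps\partial_i)^kw\|\le\nu^2K^2A\,\eps^{-1/2}\frac{k!}{(rK)^k}\le CL^2A\,\eps^{-1/2}e^{-k}.
\]
Since $e^{-k}\le\eps^{10}$, this proves \eqref{eq:bern}.
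\end{proof}

The friction $\alpha$ can be almost as small as $\eps$, so it cannot absorb the error of an ordinary discrete chain rule. We use instead the filter $\Lambda$ with symbol
\begin{equation}\label{eq:Lambda}
\hat\Lambda(\omega)=\phi(\omega)\,i\omega+(1-\phi(\omega))(e^{i\omega}-1),\qquad|\omega|\le\pi .
\end{equation}
For this derivative the error in the chain rule is quadratic in the high frequencies.

\begin{lemma}\label{lem:chain}
Let $\{z^n\}$ be a real sequence with $|z^n|\le\frac32$ that equals $z_-$ for $n\le0$ and $z_+$ for all large $n$. Then
\[
\Big|\sum_{n\in\mathbb Z}(z^n)^3\Lambda z^n-\frac{z_+^4-z_-^4}4\Big|\le C_\phi\int_{2/5<|\omega|\le\pi}|\hat z|^2\,\frac{d\omega}{2\pi}.
\]
\end{lemma}

\begin{proof}
Define $a(t)=\sum_k\frac15\check\phi(\frac{t-k}5)z^k$ for real $t$. This function is bounded by $C_\phi$ and has spectrum in $[-\frac35,\frac35]$. By Poisson summation, $\sum_k\frac15\check\phi(\frac{t-k}5)=1$. Hence $a(t)\to z_\pm$ rapidly as $t\to\pm\infty$, and $a'$ is a Schwartz function. The sequence $b^n=z^n-a(n)$ decays rapidly, is bounded by $C_\phi$, and satisfies $\hat b=(1-\phi(5\omega))\hat z$.

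Both $a$ and $a^3$ have spectrum in $[-\frac95,\frac95]$, where $\hat\Lambda=i\omega$. At the integers we thus have $\Lambda a=a'$ and $\Lambda^*(a^3)=-3a^2a'$. Now expand
\[
z^3\Lambda z=a^3a'+\big(3a^2a'b+a^3\Lambda b\big)+(3a+b)b^2a'+(z^3-a^3)\Lambda b .
\]
The Schwartz function $a^3a'$ has spectrum inside $(-2\pi,2\pi)$. By Poisson summation, its sum over the integers equals its integral $(z_+^4-z_-^4)/4$. The term in parentheses sums to zero by the formula for $\Lambda^*(a^3)$. The sum of the last two terms is bounded by $C_\phi\sum_n(b^n)^2$. Since $\hat b$ vanishes for $|\omega|\le\frac25$, Plancherel's identity finishes the proof.
\end{proof}

Let $Y$ be the filter with symbol $\zeta(\ell\omega)$ on $[-\pi,\pi]$, and set
\[
\cK_N=\sum_{k\le N+1}(N+2-k)^{-2}\|v^k\|_P^2 .
\]

\begin{lemma}\label{lem:energy}
We have
\begin{equation}\label{eq:apriori}
\alpha\tn v^2+\alpha\sum_{N\ge1}\cK_N+\beta\tn{Yu}^2\le C,
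\end{equation}
and for every $N\ge1$,
\begin{equation}\label{eq:energy}
E(u^N)+\alpha\sum_{n=0}^{N-1}\|\dot u^n\|_P^2\le E(u^0)+C\sqrt\delta+C\cK_N .
\end{equation}
\end{lemma}

\begin{proof}
Fix $N$ and consider the stopped sequence $z^n=u^{\min(n,N)}$. Put
\[
S_N=\sum_{k\le N}\|v^k\|_P^2,\qquad X_N=\sum_{n\in\mathbb Z}\ip{Zz^n+P^{-1}E'(z^n)}{\Lambda z^n}_P .
\]

\emph{Step 1: upper bound for $X_N$.} Since $\hat\Lambda(0)=0$, the sequence $\Lambda z$ is obtained by applying a filter to $Dz$, which is supported in $\{1,\dots,N\}$. Therefore
\[
\sum_{n<0}\|\Lambda z^n\|_P+\tn{\Lambda z}\le CS_N^{1/2},\qquad \sum_{n\ge N}\|\Lambda z^n\|_P\le C\cK_N^{1/2}.
\]
The first factor in $X_N$ equals $-d^0$ for $n<0$ and $s^n$ for $0\le n<N$. For $n\ge N$ it equals $-d^N-\beta\sum_{k\le N}w_{n-k}v^k$. This last expression has $P$-norm at most $C\cK_N^{1/2}$, because $d^N=v^{N+1}-\beta\sum_{j\le J}w_jv^{N-j}$. Using \eqref{eq:warm} and the choice of $J$, we get
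\begin{equation}\label{eq:Xup}
X_N\le C(\eps S_N)^{1/2}+C\eps^3S_N+C\cK_N .
\end{equation}

\emph{Step 2: lower bound for $X_N$.} Write $E'(u)=\mathcal Au+u^3-\eps\gamma y$, where $\mathcal A=-\eps^2\Delta-1+\eps\gamma\preceq P$. The constant term is handled by $\sum_n\Lambda z^n=u^N-u^0$. The cubic term is handled by Lemma~\ref{lem:chain} at each point of $\TT$.

The skew part of $\Lambda$ has the form $\sum_{j\ge1}a_j(z^{n+j}-z^{n-j})$ with $2\sum_jja_j=1$. By symmetry of $\mathcal A$, the sum $\sum_n\ip{\mathcal Az^n}{z^{n+j}-z^{n-j}}$ telescopes to $j(\ip{\mathcal Au^N}{u^N}-\ip{\mathcal Au^0}{u^0})$. So the skew part gives exactly the increment of $\frac12\ip{\mathcal Au}u$. The symmetric part has symbol $\Re\hat\Lambda\le0$, which vanishes near $0$. It contributes at least $\int\Re\hat\Lambda\,\|\hat z\|_P^2\frac{d\omega}{2\pi}$. Since $\|\cdot\|^2\le\|\cdot\|_P^2/m$, we obtain
\begin{equation}\label{eq:Xlow}
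X_N\ge E(u^N)-E(u^0)+\int_{-\pi}^\pi\Theta\,\|\hat z\|_P^2\,\frac{d\omega}{2\pi},\qquad
\Theta=\Re\big(\hat Z\overline{\hat\Lambda}\big)+\Re\hat\Lambda-\frac{C_\phi}m\mathbf 1_{\{|\omega|>2/5\}} .
\end{equation}

For $|\omega|\le\frac25$, Proposition~\ref{prop:filter}(ii) gives $\Theta=(\alpha+\beta\zeta(\ell\omega)^2)\,\omega\sin\omega$. For $\frac25<|\omega|\le\pi$, part (i) gives
\[
\Theta\ge\phi(\omega)\,\omega\sin\omega+(1-\phi(\omega))(1-\cos\omega)-C_\phi(\ell^{-1}+m^{-1}).
\]
We have $\omega\sin\omega>\sin^2\omega$ for $0<|\omega|\le3$, and $1-\cos\omega>1$ for $2\le|\omega|\le\pi$. By compactness, the first two terms together exceed $\sin^2\omega$ by a positive amount that depends only on $\phi$. For large $m_0$ we thus have $\Theta\ge\sin^2\omega+c$ on this range. Since $\zeta(\ell\omega)=0$ for $|\omega|\le2/\ell$, it follows that on all of $[-\pi,\pi]$
\begin{equation}\label{eq:Theta}
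\Theta\ge\alpha\sin^2\omega,\qquad \Theta\ge c\alpha|1-e^{-i\omega}|^2,\qquad \Theta\ge c\beta\zeta(\ell\omega)^2 .
\end{equation}

\emph{Step 3: removing the end term.} Combine \eqref{eq:Xup}, \eqref{eq:Xlow} and the second bound in \eqref{eq:Theta}. Since $E\ge0$ and $\alpha\ge\eps$, Young's inequality gives $\alpha S_N\le C+C\cK_N$ for every $N$.

For $q\in(\frac12,1)$ the series $F(q)=\sum_kq^k\|v^k\|_P^2$ converges, because the iterates are bounded in $H^1$ by Lemma~\ref{lem:bounds}. Multiply the last inequality by $(1-q)q^N$ and sum over $N\ge1$. This gives
\[
\alpha F(q)\le C+C(1-q)F(q).
\]
For $q$ close to $1$ the last term can be absorbed. Letting $q\uparrow1$ yields $\alpha\tn v^2\le C$. Consequently $\alpha\sum_N\cK_N\le C$ and $\cK_N\to0$.

Now \eqref{eq:Xup} reads $X_N\le C\sqrt\delta+C\cK_N$. Since $D_cz^n=\dot u^n$ for $n<N$, the first bound in \eqref{eq:Theta} gives \eqref{eq:energy}. The third gives $\beta\tn{Yz}^2\le C+C\cK_N$. As $N\to\infty$ we have $\tn{Dz-v}\to0$, and hence $\tn{Yz-Yu}\to0$. This completes the proof of \eqref{eq:apriori}.
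\end{proof}

We record some consequences. Let $U_n=\|\nabla_\eps u^n\|+\|\nabla_\eps^2u^n\|$. Lemma~\ref{lem:energy} and \eqref{eq:bern} give, for all $n$,
\begin{equation}\label{eq:sup}
E(u^n)+\|v^n\|_P^2\le\frac C\alpha,\qquad U_n^2\le\frac{CL^2}\alpha\le\frac C\tau,\qquad \int_\TT|1-(u^n)^2|\,dx\le C\sqrt\delta .
\end{equation}
Next, $\|E'(u^n)\|=\|Pd^n\|\le CL\|d^n\|_P+C\eps^9$ by \eqref{eq:alg} and \eqref{eq:bern}, and $\sum_{n\ge0}\|d^n\|_P^2\le C\tn v^2$. The formula for $E'$ gives $U_n^2\le C(1+E(u^n)+\|E'(u^n)\|^2)$. Hence, for fixed $T_0>0$ and $T_0/\tau\le N\le\eps^{-3}$,
\begin{equation}\label{eq:mean}
\tau\sum_{n=0}^N\|E'(u^n)\|^2\le C(\delta L)^2,\qquad \sum_{n=0}^NU_n^2\le CN,
\end{equation}
where $C$ may depend on $T_0$.

\subsection{Domain variations and global convergence}

The next lemma says that, when tested against deformations of the domain, the algorithm behaves like a gradient flow with friction $\alpha$.

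\begin{lemma}\label{lem:noether}
Let $T_0/\tau\le N\le\eps^{-3}$. Let $B^n$, $n\ge0$, be vector fields with $\|B^n\|_{C^1}\le1$ and $\|B^{n+1}-B^n\|_{C^1}\le1/N$, and with $B^n=0$ for $n\ge N$. Write $\partial^n=\partial_{B^n}$. Then, with $C$ depending also on $T_0$,
\[
\Big|\sum_{n\ge0}\big(\ip{E'(u^n)}{\partial^nu^n}+\alpha\ip{\dot u^n}{\partial^nu^n}_P\big)\Big|\le C\delta L .
\]
\end{lemma}

\begin{proof}
Set $B^n=B^0$ for $n<0$, and let $h^n=\partial^nu^n$. The function $\Re\hat Z$ is smooth and even, and it vanishes at $0$. Hence Proposition~\ref{prop:filter}(ii) gives
\[
Z=\alpha D_c+\beta YD_cY+D^*RD,
\]
where $R$ is a symmetric filter whose kernel bounds are uniform in $\beta$. Recall that $Zu^n=\dot u^n=0$ for $n<0$. By \eqref{eq:Z}, the sum in the lemma equals $I_1-I_2-I_3$, where
\[
I_1=\sum_{n\ge0}\ip{s^n}{h^n}_P,\qquad I_2=\sum_{n\in\mathbb Z}\ip{Rv^n}{Dh^n}_P,\qquad I_3=\beta\sum_{n\in\mathbb Z}\ip{D_cYu^n}{Yh^n}_P .
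\]
The sums converge absolutely and the filters may be transposed. Indeed, $Rv^n$ and $Yu^n$ are bounded and decay rapidly as $n\to-\infty$, while $h^n$ is bounded and vanishes for $n\ge N$. When we apply \eqref{eq:bern} below, its last term contributes at most $C\eps^9N\sup_n\|v^n\|_P\le C\eps^5$ in total, and we omit it.

By \eqref{eq:B1}, \eqref{eq:apriori} and \eqref{eq:mean}, $|I_1|\le C\eps^3\alpha^{-1/2}\delta\sqrt N\le C\delta$.

For $I_2$, write $Dh^n=\partial^nv^n+(\partial^n-\partial^{n-1})u^{n-1}$. The second part contributes at most $C\alpha^{-1/2}(\delta/N)\sqrt N\le C\delta^2$. By the symmetry of $R$, the first part contributes
\[
\frac12\sum_{n,k}R_{n-k}\Big(\ip{v^k}{\partial^nv^n}_P+\ip{v^n}{\partial^nv^k}_P+\ip{v^n}{(\partial^k-\partial^n)v^k}_P\Big).
\]
We bound the first two terms together by \eqref{eq:B2} and \eqref{eq:B3}. We bound the third by \eqref{eq:B1} and \eqref{eq:bern}, using $\|B^k-B^n\|_{C^1}\le|n-k|/N$. The result is at most $C(\tau+\delta L/N)\tn v^2\le C\delta^2$.

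For $I_3$, write
\[
Yh^n=\partial^nYu^n+\sum_kY_{n-k}(\partial^k-\partial^n)u^k .
\]
The first term has $P$-norm at most $C\delta L\|Yu^n\|_P$. In the sum, $B^k\ne B^n$ forces $|n-k|\ge\dist(n,[0,N])$, and $U_k\le C\sqrt N$ by \eqref{eq:sup}. So the sum has $P$-norm at most $C\delta N^{-1/2}(1+\dist(n,[0,N]))^{-1}$. The $\ell^2$ norm of this bound is at most $C\delta$. By \eqref{eq:apriori},
\[
|I_3|\le C\beta\tn{Yu}\big(\delta L\tn{Yu}+\delta\big)\le C\delta L .\qedhere
\]
\end{proof}

The \emph{first variation} $\mathcal V(u;B)=-\ip{E'(u)}{B\cdot\nabla u}$ is the derivative of $E$ when $u$ is transported by the flow of $B$. It is the diffuse counterpart of the first variation of perimeter plus fidelity, and it stays of order one as $\eps\to0$ for an interface that is not stationary.

\begin{theorem}\label{thm:global}
Assume \eqref{eq:ml} and $0\le\beta\le1-\eps L$, with $\eps$ sufficiently small. For every $u^{\rm in}\in\cU$ with $E(u^{\rm in})\le E_*$, the following statements hold.
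\begin{itemize}
\item[\rm(i)] \textbf{Boundedness}: $|u^n|\le\frac32$ for all $n$, and $(1-\beta)\sum_n\|u^{n+1}-u^n\|_P^2\le C$.
\item[\rm(ii)] \textbf{Optimality}: $\{u^n\}$ is relatively compact in $C^2(\TT)$, and its cluster points are critical points of $E$.
\item[\rm(iii)] \textbf{Complexity}: Let $\tau^{-1}\le N\le\eps^{-3}$ and $\pi_n=\frac{2(N-n)}{N(N+1)}$. For every $C^1$ vector field $B$,
\[
\Big|\sum_{n=0}^{N-1}\pi_n\mathcal V(u^n;B)\Big|\le\frac{C\|B\|_{C^1}}{\sqrt{\tau N}} .
\]
For $\beta=1-\eps L$ the right-hand side is $C\|B\|_{C^1}\big(\eps^{-1}\log\eps^{-1}/N\big)^{1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) and the compactness in (ii) follow from Lemmas~\ref{lem:bounds} and~\ref{lem:energy}. Since $v^n\to0$, equation \eqref{eq:alg} gives $P^{-1}E'(u^n)\to0$, which proves (ii).

For (iii), let $\|B\|_{C^1}=1$ and apply Lemma~\ref{lem:noether} with $B^n=(1-n/N)_+B$. By \eqref{eq:B1}, \eqref{eq:apriori} and \eqref{eq:mean}, the friction term is at most $C\alpha\cdot\alpha^{-1/2}\delta\sqrt N=C\sqrt{\tau N}$. Hence
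\[
\frac{\tau(N+1)}2\Big|\sum_{n<N}\pi_n\mathcal V(u^n;B)\Big|\le C\sqrt{\tau N}+C\delta L .
\]
Finally, $\delta L\le1\le\sqrt{\tau N}$.
\end{proof}

\subsection{Convergence rate towards mean curvature flow}

Let $\Omega_t\subset\TT$, $0\le t<T_*$, be a smooth family of open sets whose boundaries $\Sigma_t$ are nonempty closed embedded hypersurfaces. Let $V$ be the inward normal velocity. Let $H$ be the sum of the principal curvatures, positive for a ball. Suppose that
\begin{equation}\label{eq:flow}
\Big(m+\frac25\Big)V=H-\frac2\sigma\gamma y\qquad\text{on }\Sigma_t .
\end{equation}
Let $\chi_t=1$ in $\Omega_t$ and $\chi_t=-1$ outside. Let $\sd(\cdot,t)$ be the signed distance to $\Sigma_t$, positive in $\Omega_t$. We measure the preparation of the initial state by
\[
\rho=\Big(E(u^{\rm in})-\sigma|\Sigma_0|-\int_\TT G(x,\chi_0)\,dx\Big)_++\|u^{\rm in}-\chi_0\|_{L^1},
\]
and call the data \emph{well prepared} if $\rho\to0$ as $\eps\to0$. The standard choice $u^{\rm in}=\tanh(\sd(\cdot,0)/(\sqrt2\eps))$ has $\rho=O(\eps)$.

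Fix $0<T<T'<T_*$ and write $t_n=n\tau$. In this subsection constants may also depend on $T$, $T'$ and the flow on $[0,T']$.

We follow the construction of \cite{FLS}. Let $\varsigma(s)$ be $1-s^2$ times a smooth even cutoff with values in $[0,1]$ that equals $1$ near $0$. Choose its support so small that $\sd$ is smooth near the support of $\xi=\varsigma(\sd)\nabla\sd$. Extend $V$ smoothly to $\TT\times[0,T']$ so that $V=-\partial_t\sd$ near this support, and set $B=V\xi$. Then $1-|\xi|^2\ge c\,\sd^2$ on $\TT$, and $\dv\xi=-H$ on $\Sigma_t$. The relative energy is
\begin{equation}\label{eq:rel}
\cE(u,t)=\frac12\|\nabla_\eps u-f(u)\xi\|^2+\frac12\ip{1-|\xi|^2}{f(u)^2}=E(u)+\int_\TT\Gamma(x,t,u)\,dx,
\end{equation}
where $\Gamma(x,t,s)=\psi(s)\dv\xi-G(x,s)$. The second equality follows by expanding the square and integrating by parts. The first expression gives
\begin{equation}\label{eq:coerc}
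\|\sd f(u)\|^2+\|\xi\cdot\nabla_\eps u-f(u)\|^2\le C\cE(u,t).
\end{equation}

\begin{lemma}\label{lem:transport}
For $u\in C^2(\TT)$ and $t\le T'$,
\[
\tau\int_\TT\Gamma_t(x,t,u)\,dx\le\ip{E'(u)+\eps\Gamma_s(\cdot,t,u)}{\partial_Bu}+C\tau\cE(u,t).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D=\partial_t+B\cdot\nabla$. Near the support of $\xi$ we have $\mathcal D\sd=V(\varsigma(\sd)-1)$, which vanishes to second order on $\Sigma_t$. Hence
\[
\mathcal D\xi+(\nabla B)^{\!\top}\xi=\varsigma'(\sd)\,\mathcal D\sd\,\nabla\sd+\varsigma(\sd)\nabla\mathcal D\sd=O(|\sd|),\qquad \mathcal D|\xi|^2=O(\sd^2).
\]
Transport $u$ from time $t$ by $\mathcal Du=0$. The vector $e=\nabla_\eps u-f(u)\xi$ then satisfies
\[
\mathcal De=-(\nabla B)^{\!\top}e-f(u)\big(\mathcal D\xi+(\nabla B)^{\!\top}\xi\big).
\]
The transport theorem and the first expression in \eqref{eq:rel} give $|\frac d{dt}\cE|\le C\cE$. By the second expression, $\frac d{dt}\cE=\int\Gamma_t-\ip{E'(u)+\eps\Gamma_s}{B\cdot\nabla u}$. Multiply by $\tau$.
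\end{proof}

Let $N=\lfloor T'/\tau\rfloor$. Put $\partial^n=\partial_{B(t_n)}$ and $p^n=\dot u^n+\partial^nu^n$. This is the velocity of the iterates relative to the flow. For a function $\Phi(x,t,s)$ we abbreviate $\Phi^n=\Phi(\cdot,t_n,u^n)$.

\begin{lemma}\label{lem:flux}
Let $\Phi(x,t,s)$ be smooth. Uniformly in $1\le M\le N$,
\begin{equation}\label{eq:flux1}
\int\Phi^M-\int\Phi^0=\sum_{n=0}^{M-1}\Big(\eps\ip{\Phi_s^n}{\dot u^n}+\tau\int\Phi_t^n\Big)+O(\sqrt\delta).
\end{equation}
Equivalently, with $\dv_x$ taken at fixed $s$,
\begin{equation}\label{eq:flux2}
\int\Phi^M-\int\Phi^0=\sum_{n=0}^{M-1}\Big(\eps\ip{\Phi_s^n}{p^n}+\tau\int\big(\Phi_t+\dv_x(\Phi B)\big)^n\Big)+O(\sqrt\delta).
\end{equation}
In particular, if $k(x,t,s)$ is smooth and $\int_{-1}^1k\,ds\equiv0$, then $\sum_{n<M}\eps\ip{k^n}{p^n}=O(\sqrt\delta)$.
\end{lemma}

\begin{proof}
Taylor's formula gives \eqref{eq:flux1} with $v^{n+1}$ in place of $\dot u^n$, with error at most $C(N\tau^2+\eps\tn v^2)\le C\delta$. We have $v^{n+1}-\dot u^n=\frac12(v^{n+1}-v^n)$ and $v^0=0$. Summation by parts shows that replacing $v^{n+1}$ by $\dot u^n$ costs at most
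\[
C\big(\sqrt\eps\|v^M\|+N\tau^2+\eps\tn v^2\big)\le C\sqrt\delta .
\]
This proves \eqref{eq:flux1}. The identity $\eps\ip{\Phi_s^n}{\partial^nu^n}=-\tau\int(\dv_x(\Phi B))^n$ then gives \eqref{eq:flux2}.

For the last claim take $\Phi=\int_{-1}^sk$. Then $\Phi$, $\Phi_t$ and $\nabla_x\Phi$ vanish at $s=\pm1$, so they are $O(|1-s^2|)$ for $|s|\le\frac32$. Apply \eqref{eq:flux2} and the last bound in \eqref{eq:sup}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:flow}
Assume \eqref{eq:ml} and $0\le\beta\le1-\eps L$. Let $u^{\rm in}\in\cU$ with $E(u^{\rm in})\le E_*$. Let $\Omega_t$ be a smooth solution of \eqref{eq:flow} on $[0,T_*)$, and let $T<T_*$. For sufficiently small $\eps$ the following statements hold.
\begin{itemize}
\item[\rm(i)] \textbf{Convergence}: With $\tau=\eps^2/(1-\beta)$,
\[
\max_{0\le n\tau\le T}\|u^n-\chi_{n\tau}\|_{L^1}\le C\Big(\rho+\frac\tau\eps\log\frac1\eps+\sqrt{\frac\tau\eps}\,\Big)^{1/2}.
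\]
\item[\rm(ii)] \textbf{Complexity}: Suppose that the data are well prepared. For every $\varkappa>0$ there is $K\ge1$ such that, with $\beta=1-K\eps L$ and $\eps$ small, the error in {\rm(i)} is at most $\varkappa$. These iterates require $KT\eps^{-1}\log\eps^{-1}+O(\eps^{-1})$ linear solves, including the warm-up.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\cE^n=\cE(u^n,t_n)$. We have $\int\Gamma(x,0,\chi_0)=-\sigma|\Sigma_0|-\int G(x,\chi_0)$. Hence \eqref{eq:warm} and \eqref{eq:rel} give
\begin{equation}\label{eq:init}
\cE^0+\|u^0-\chi_0\|_{L^1}\le C(\rho+\sqrt\eps)\le C(\rho+\eta).
\end{equation}

\emph{Step 1: the relative energy inequality.} Add \eqref{eq:energy} and \eqref{eq:flux1} with $\Phi=\Gamma$, and use Lemma~\ref{lem:transport}. For $1\le M\le N$ this gives
\begin{equation}\label{eq:stopped}
\cE^M\le\cE^0+\sum_{n=0}^{M-1}\Big(-\alpha\|\dot u^n\|_P^2+\ip{E'(u^n)}{\partial^nu^n}+\eps\ip{\Gamma_s^n}{p^n}+C\tau\cE^n\Big)+C\eta+C\cK_M .
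\end{equation}
Let $\lambda\ge1$ be a constant to be chosen. Set $\theta_n=(e^{-\lambda t_n}-e^{-\lambda t_N})_+$ and $\mu_n=\theta_{n-1}-\theta_n$. For $1\le n\le N$,
\[
\lambda\tau\theta_n\le\lambda\tau e^{-\lambda t_n}\le\mu_n\le\lambda\tau .
\]
Multiply \eqref{eq:stopped} by $\mu_M$ and sum over $M$. By \eqref{eq:apriori}, $\sum\mu_M\cK_M\le C\lambda\delta^2$. Apply Lemma~\ref{lem:noether} to a fixed multiple of the fields $\theta_nB(t_n)$. We obtain
\begin{equation}\label{eq:weighted}
\sum_{n=1}^N\mu_n\cE^n\le\cE^0+\sum_{n=0}^{N-1}\theta_n\Big(-\alpha\ip{\dot u^n}{p^n}_P+\eps\ip{\Gamma_s^n}{p^n}+C\tau\cE^n\Big)+C_\lambda\eta .
\end{equation}
Here and in Steps 2 and 3, only $C_\lambda$ depends on $\lambda$.

\emph{Step 2: the friction term.} We drop the index $n$. We have $-\ip{\dot u}p_P=-\|p\|_P^2+\ip{\partial u}p_P$. By \eqref{eq:B3},
\[
\ip{\nabla_\eps\partial u}{\nabla_\eps p}=\ip{\eps^2\Delta u}{\partial p}+O\big(\tau E(u)^{1/2}\|p\|_P\big).
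\]
Insert $\eps^2\Delta u=W'(u)+\eps G_s-E'(u)$. For the first term use \eqref{eq:B2} and $\partial W'(u)=W''(u)\partial u$. For the other two use $\|\partial p\|\le C\delta\|p\|_P$ and $\|\eps G_s\|\le C\sqrt\eps$. Since $\tau E(u)^{1/2}\le C\delta\sqrt\eps$ by \eqref{eq:sup}, we get
\[
\ip{\partial u}p_P=\ip{(m-W''(u))\partial u}p+O\big(\delta(\|E'(u)\|+\sqrt\eps)\|p\|_P\big).
\]
By \eqref{eq:coerc}, $\|\partial u-\delta Vf(u)\|\le C\delta\sqrt\cE$. Now use $\alpha\delta=\eps$, $\alpha\delta^2=\tau$ and Young's inequality to obtain
\begin{equation}\label{eq:friction}
-\alpha\ip{\dot u}p_P\le-\frac{3\alpha}4\|p\|_P^2+\eps\ip{V(m-W''(u))f(u)}p+C\tau\big(\cE+\|E'(u)\|^2+\eps\big).
\end{equation}
By \eqref{eq:mean}, the terms $\tau(\|E'(u^n)\|^2+\eps)$ sum to at most $C\eta$.

\emph{Step 3: using the law of motion.} After inserting \eqref{eq:friction} into \eqref{eq:weighted}, the terms linear in $p$ are $\eps\ip{k^n}{p^n}$, where
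\[
k(x,t,s)=f(s)\dv\xi-G_s(x,s)+V(m-W''(s))f(s).
\]
Direct integration gives $\int_{-1}^1W''f\,ds=-\frac25\sigma$ and $\int_{-1}^1G_s\,ds=-2\gamma y$. Thus
\[
\int_{-1}^1k\,ds=\sigma h,\qquad h=\dv\xi+\frac2\sigma\gamma y+\Big(m+\frac25\Big)V .
\]
Apply the last claim of Lemma~\ref{lem:flux} to $k-hf$, and sum over $M$ with the weights $\mu_M$. This replaces $k$ by $hf$ at a cost $O(\sqrt\delta)$.

By \eqref{eq:flow}, $h$ vanishes on $\Sigma_t$, so $|h|\le C|\sd|$. Hence \eqref{eq:coerc} gives $\eps\ip{hf(u)}p\le\frac\alpha4\|p\|_P^2+C\tau\cE$. We have shown that
\[
\sum_{n=1}^N\mu_n\cE^n+\frac\alpha2\sum_{n=0}^{N-1}\theta_n\|p^n\|_P^2\le\cE^0+C_1\tau\sum_{n=0}^{N-1}\theta_n\cE^n+C_\lambda\eta,
\]
with $C_1\ge1$ independent of $\lambda$. Choose $\lambda=2C_1$ and absorb the terms with $n\ge1$ into the left-hand side. Since $\theta_n\ge c$ for $t_n\le T$, estimate \eqref{eq:init} yields
\begin{equation}\label{eq:relbound}
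\sum_{0\le t_n\le T}\big(\tau\cE^n+\alpha\|p^n\|_P^2\big)\le C(\rho+\eta).
\end{equation}

\emph{Step 4: the phase error.} Let $\vartheta$ be a smooth, odd, nondecreasing truncation of $\sd$. We take it equal to $\sd$ near $\Sigma_t$ and locally constant outside the support of $\xi$. Then $c|\sd|\le|\vartheta|\le C|\sd|$ and $|\vartheta_t+\dv(\vartheta B)|\le C|\vartheta|$. By \eqref{eq:psi} and $|u^n|\le\frac32$,
\[
\mathcal B^n:=\int_\TT\vartheta(\cdot,t_n)\big(\psi(\chi_{t_n})-\psi(u^n)\big)=\int_\TT|\vartheta(\cdot,t_n)|\,|\psi(\chi_{t_n})-\psi(u^n)| .
\]
Because $\vartheta$ vanishes on $\Sigma_t$,
\[
\frac d{dt}\int\vartheta\psi(\chi_t)=\int\big(\vartheta_t+\dv(\vartheta B)\big)\psi(\chi_t).
\]
Integrate this identity by a Riemann sum, with error $O(\tau)$, and subtract \eqref{eq:flux2} for $\Phi=\vartheta\psi(s)$. By \eqref{eq:coerc}, $\eps|\ip{\vartheta f(u^n)}{p^n}|\le\alpha\|p^n\|_P^2+C\tau\cE^n$. Hence \eqref{eq:relbound} gives, for $t_M\le T$,
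\[
\mathcal B^M\le\mathcal B^0+C\tau\sum_{n<M}\mathcal B^n+C(\rho+\eta).
\]
Gronwall's inequality and \eqref{eq:init} give $\mathcal B^M\le C(\rho+\eta)$.

For $r>0$, split $\TT$ into $\{|\sd|\le r\}$ and its complement. The identity in \eqref{eq:psi} gives $\int|u^M-\chi_{t_M}|^2\le Cr+C\mathcal B^M/r$. Take $r=(\rho+\eta)^{1/2}$. The inequality in \eqref{eq:psi} and the last bound in \eqref{eq:sup} then give $\|u^M-\chi_{t_M}\|_{L^1}\le C(\rho+\eta)^{1/2}$. This is (i).

For (ii), the choice $\beta=1-K\eps L$ gives $\tau=\eps/(KL)$ and $\eta=K^{-1}+(KL)^{-1/2}$. The constant in (i) does not depend on $K$, so it suffices to take $K$ large. The warm-up is counted in Lemma~\ref{lem:bounds}.
\end{proof}

\begin{remark}
For $\beta=0$, Algorithm~\ref{alg} is plain DCA. Theorem~\ref{thm:flow} then shows that, for $m\ge m_0$, it follows \eqref{eq:flow} with time step $\eps^2$. This agrees with the scaling found in \cite{DOSW}. Filtered extrapolation traces the same limiting path, $(1-\beta)^{-1}$ times faster.
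\end{remark}

\section{Lower bounds for extrapolation and line search}\label{sec:lower}

\subsection{Methods built from DC steps}

The class in the next theorem allows unlimited memory. The coefficients may be chosen by any rule, including line searches and restarts. Algorithm~\ref{alg}, with its warm-up, belongs to the class with $A=2$.

\begin{theorem}\label{thm:speed}
Let $\gamma=0$, $m\ge6$ and $x^0=\tanh(\sd/(\sqrt2\eps))$, where $\sd$ is the signed distance to $\partial\Omega_0$, positive inside. Suppose that each $x^{n+1}$ lies in $\cU$ and is an affine combination of $x^0,\dots,x^n$ and $\cT(x^0),\dots,\cT(x^n)$, with coefficients of absolute sum at most $A$. Then
\[
|x^n-1|\le2\big(2^{1+\nu/2}A\big)^ne^{-\sd/\eps}\qquad\text{in }\Omega_0 .
\]
In particular, $x^n>0$ on $\{\sd\ge s\}$ whenever $n<(s/\eps-\log2)/\log(2^{1+\nu/2}A)$.
\end{theorem}

\begin{proof}
Let $\varpi=e^{-\sd_+/\eps}$, so that $\varpi(z+h)\le\varpi(z)e^{|h|/\eps}$ and $|x^0-1|\le2\varpi$. Let $X$ be a standard Gaussian vector in $\mathbb R^\nu$. Since $\sqrt{2t}|X|\le2t+|X|^2/4$, the heat kernel formula gives
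\[
P^{-1}\varpi\le\varpi\int_0^\infty e^{-mt}\,\mathbb E\,e^{\sqrt{2t}|X|}\,dt\le\frac{2^{\nu/2}}{m-2}\,\varpi .
\]
We have $\cT(1)=1$, and $|\cT(x)-1|\le(m+1)P^{-1}|x-1|$ for $x\in\cU$. So $|x-1|\le a\varpi$ implies $|\cT(x)-1|\le2^{1+\nu/2}a\varpi$. An affine combination multiplies such a bound by at most $A$. The result follows by induction.
\end{proof}

When $\Omega_0$ is a ball, the flow \eqref{eq:flow} removes by time $T$ a set of positive measure that lies at a positive depth. No method in this class can therefore follow the flow to a small fixed accuracy in fewer than $c/\eps$ steps. So Theorem~\ref{thm:flow}(ii) is optimal in the class up to the factor $\log\eps^{-1}$.

\subsection{Line search methods}

Let $E=g_1-g_2$ on a convex set that contains all the points below. Suppose that $g_1$ and $g_2$ are convex there, with strong convexity moduli for $\|\cdot\|$ whose sum is at least $\varrho>0$. The splitting of Section~\ref{sec:alg} has $\varrho=m$. Eyre's splitting, with $g_2=\frac12\|\cdot\|^2$, has $\varrho=1$.

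Let $M$ be any symmetric positive semidefinite preconditioner, which may depend on $\eps$. Starting from $x^{-1}=x^0$, consider
\begin{equation}\label{eq:lsde}
\begin{gathered}
y^n=x^n+\beta_n(x^n-x^{n-1}),\qquad \xi^n\in\partial g_2(x^n),\\
\bar x^n\in\argmin_x\Big\{g_1(x)-\ip{\xi^n}x+\tfrac12\|x-y^n\|_M^2\Big\},\\
d^n=\bar x^n-x^n,\qquad x^{n+1}=\bar x^n+\lambda_nd^n,
\end{gathered}
\end{equation}
subject to
\begin{equation}\label{eq:lsde2}
0\le\lambda_n\le\lambda_{\max},\qquad 0\le\beta_{n+1}(1+\lambda_n)\le1,\qquad E(x^{n+1})\le E(\bar x^n)+\frac{\omega_0}{n+1}\|d^n\|^2 .
\end{equation}
This contains the LSDE method \cite[Algorithm~1]{ZS}, with its two implicit terms merged into $g_1$. It also contains DCA and boosted DCA with bounded steps.

\begin{theorem}\label{thm:ls}
Let $E(x^0)\le E_*$.
\begin{itemize}
\item[\rm(i)] \textbf{LSDE}: If \eqref{eq:lsde} and \eqref{eq:lsde2} hold, then
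\[
\|x^N-x^0\|_{L^1}\le C\big(\eps N^{1/2}+\sqrt\eps\big),
\]
where $C$ depends only on $E_*,\varrho,\lambda_{\max},\omega_0$.
\item[\rm(ii)] \textbf{Descent along segments}: Let $x^0,\dots,x^N\in H^1\cap L^4$ be arbitrary. Suppose that the positive variation of $E$ along the polygon through these points is at most $E_*$. Then
\[
\|x^N-x^0\|_{L^1}\le C\big(\eps N^{3/4}+\sqrt\eps\big),
\]
where $C$ depends only on $E_*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\Phi_n=E(x^n)+\frac12\|d^{n-1}\|_M^2$, with $d^{-1}=0$. We compare $\bar x^n$ with $x^n$ in the subproblem, as in \cite[Lemma~1]{ZS}, and keep the strong convexity terms. This gives
\[
E(\bar x^n)+\tfrac12\|d^n\|_M^2+\tfrac\varrho2\|d^n\|^2\le E(x^n)+\tfrac12\|y^n-x^n\|_M^2\le\Phi_n .
\]
Therefore
\[
\frac\varrho2\|d^n\|^2\le\Phi_n,\qquad \Phi_{n+1}\le\Phi_n-\Big(\frac\varrho2-\frac{\omega_0}{n+1}\Big)\|d^n\|^2 .
\]
In each of the first $\lceil4\omega_0/\varrho\rceil$ steps, $\Phi_n$ grows at most by the factor $1+2\omega_0/\varrho$. After that it decreases by at least $\frac\varrho4\|d^n\|^2$. Hence $E(x^n)\le C$ and $\sum_n\|x^{n+1}-x^n\|^2\le C$. Apply Lemma~\ref{lem:travel} with $q=2$.

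(ii) The function $t\mapsto E(x^n+t(x^{n+1}-x^n))$ is a polynomial of degree at most four. Its coefficient of $t^4$ is $(4\eps)^{-1}\int|x^{n+1}-x^n|^4$. By Chebyshev's theorem, a monic quartic has oscillation at least $1/64$ on $[0,1]$.

Since $E\ge0$, the energy is at most $2E_*$ on the polygon, and its total variation there is at most $3E_*$. Hence $\sum_n\eps^{-1}\int|x^{n+1}-x^n|^4\le768E_*$. Apply Lemma~\ref{lem:travel} with $q=4$.
\end{proof}

\begin{remark}
Part (ii) covers Newton, quasi-Newton and conjugate gradient directions, provided that each search stops no later than the first local minimizer on its ray. It does not cover every method with $E(x^{n+1})\le E(x^n)$, because such a step may jump over a barrier.
\end{remark}

\section{Conclusion}\label{sec:concl}

For the continuum model \eqref{eq:E} with well-prepared data, filtered extrapolation reduces the number of DC steps needed to follow a smooth interface motion from order $\eps^{-2}$ to $O(\eps^{-1}\log\eps^{-1})$. The exponent is optimal in the class of Theorem~\ref{thm:speed}. It cannot be reached by LSDE with fixed parameters, nor by methods that descend along each whole search segment.

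We have not shown that the logarithm is necessary. We have not estimated $m_0$ or tested the algorithm numerically, so the gain established here is asymptotic in $\eps$. Lemma~\ref{lem:noether} uses deformations of a continuous domain, and the corresponding statement on graphs remains open.

\end{document}
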